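# Equilibria with Memory in Infinite-Horizon Major Minor LQG Mean-Field Game Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical solution of a major minor (MM) LQG mean-field game (MFG), the major agent's state and the mean field form a Markov process. We ask which stationary, stabilizing linear equilibria arise when the agents may also run a finite-dimensional linear filter of the major agent's path. We treat the discounted infinite-horizon game without offsets or cross terms, under standard nondegeneracy, stabilizability and detectability conditions and a generic minimality condition. Subject to a detectability test, all such equilibria are parametrized by one symmetric Riccati equation with a matrix parameter, together with a lossless system. A continuum exists in every sufficiently large order, with no smallness or monotonicity condition, and the infimum of the major agent's equilibrium cost is the value of a semidefinite program. Under a further stability condition these equilibria are $\epsilon$-Nash for large finite populations. Finally, we study tame equilibria, in which an idle major agent has finite cost. Under a saddle-point condition, a tame equilibrium whose gain is at most one is classical, while a nondegenerate tame classical equilibrium whose gain exceeds one is a limit of tame equilibria of arbitrarily high order.

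*Keywords:* major-minor mean-field games, LQG systems, non-Markovian equilibria, Riccati inequalities

## 1. Introduction

MFG theory [1, 2] was extended to systems with a major agent by Huang [3]. His method postulates a linear equation for the mean field $\bar x$, driven by the major agent's state $x^0$, and fixes its coefficients through consistency equations. The same solution results from the closed-loop probabilistic approach [4, 5] and from master equations [6]. Firoozi, Jaimungal and Caines [7] raised the question of whether it is a product of the postulate, and recovered it without prescribing the mean-field dynamics. Their derivation still takes the adjoint processes to be affine in the current extended state, so it does not exclude other equilibria. This leaves a question: *which dynamics can the mean field have in equilibrium, if its state dimension is not fixed in advance?*

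There are reasons to expect only the classical answer. Noise removes the informational nonuniqueness of finite-horizon LQ games [8]. Sufficiently strong major-agent noise gives well-posedness of monotone MM MFGs on finite horizons [9, 10]. In repeated games with complete information and bounded payoffs, Brownian monitoring prevents small players from giving a large player intertemporal incentives [11].

The closest results in the other direction concern discrete-time policy models. Blake and Kirsanova [12] found multiple Markov equilibria. Hahn found families of linear non-Markovian equilibria in a New Keynesian model [13], and showed that a non-Markovian equilibrium implements the commitment solution in a large class of LQ models [14]. We know of no earlier description of the whole set of linear equilibria with memory.

We use three ideas from elsewhere. The small agents' costate is treated as a state, as in [15]. Its sensitivity to the public signal is treated as a free parameter, as is done for continuation values in [16]. Solutions are parametrized by lossless systems, as in $H^\infty$ theory [17].

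All results concern stationary, stabilizing, linear laws with finite-dimensional memory, under Assumptions 1–2 below.

- **Classification.** Up to a detectability test, the equilibria are given by the solutions of a single symmetric Riccati equation and a lossless system. The classical equilibria correspond to solutions of least rank (Theorem 4).
- **Existence.** There is a continuum of equilibria of every order $d\ge n+2nK$, where $n$ is the state dimension and $K$ the number of minor types. Classical equilibria have order at most $n+nK$, and their existence is not assumed. Equilibrium mean paths are dense among all paths satisfying the minor agents' optimality conditions (Theorem 5).
- **Convexity.** The closure of the set of equilibrium sensitivities is a convex body, and a semidefinite program gives the infimum of the major agent's cost (Theorem 6).
- **Finite populations.** Under Assumption 3, each equilibrium is $\epsilon$-Nash (Theorem 7).
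- **A threshold.** For tame equilibria, and under Assumption 4, the classical form is forced when an explicit gain is at most one. The constant one is sharp (Theorem 8).

Section 2 recalls facts on Riccati equations, and Section 3 treats a single agent. Section 4 solves the game, and Section 5 contains the threshold and an example.

## 2. Riccati Equation Overview

The following facts are standard; see [17, Ch. 13] and [18].

**Theorem 1 (Riccati Equations and Inequalities).**

(i) *Let $(C,A)$ be detectable. The equation*
$$A^\top P+PA-PBB^\top P+C^\top C=0\tag{1}$$
*has a solution $P\ge0$ if and only if $(A,B)$ is stabilizable. This solution is unique and makes $A-BB^\top P$ Hurwitz. It is positive definite if $(C,A)$ is observable.*

(ii) *Let $(C,A)$ be observable, let $S$ be symmetric, and put $\mathcal R(X)=AX+XA^\top+XC^\top CX+S$. If $\mathcal R(X)\le0$ for some symmetric $X$, then there is a symmetric $X_+$ with $\mathcal R(X_+)=0$ and $X_+\ge X$ for all such $X$. If $\mathcal R(X)<0$ for some $X$, then $X_+$ is the unique symmetric solution for which $-(A+X_+C^\top C)$ is Hurwitz.*

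Fix a discount rate $\rho>0$. We write
$$A^\rho=A-\tfrac\rho2I,\qquad \|v\|_\tau^2=\mathbb E\int_0^\tau e^{-\rho t}|v_t|^2dt,\qquad \|v\|=\|v\|_\infty .$$

## 3. Single-Agent LQG Problems

### 3.1 Dynamics and Cost Functional

Consider
$$dZ=(AZ+Bu+M\delta)\,dt+\Sigma\,dw,\qquad J(u)=\tfrac12\big(\|CZ+M'\delta\|^2+\|u\|^2\big),\tag{2}$$
with $\mathbb E|Z_0|^2<\infty$, in any filtration for which $w$ is a Wiener process. A control is *admissible* if it is progressively measurable and $\|u\|<\infty$. The disturbance $\delta$ is progressively measurable, may depend on $u$, and has $\|\delta\|_\tau<\infty$ for finite $\tau$.

### 3.2 Optimal Control Action

**Theorem 2 (Optimal and Nearly Optimal Feedback).** *In (i) and (ii), let $(A^\rho,B)$ be stabilizable and $(C,A^\rho)$ detectable, and let $P\ge0$ solve (1) for $A^\rho$.*

(i) *If $\delta=0$, a feedback $u=UZ$ is optimal from every initial state if and only if $U=-B^\top P$. The optimal cost is*
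$$J^*=\tfrac12\mathbb E Z_0^\top PZ_0+\tfrac1{2\rho}\operatorname{tr}(\Sigma^\top P\Sigma).\tag{3}$$

(ii) *Suppose that $\|\delta\|_\tau\le\epsilon(1+\|Z\|_\tau+\|u\|_\tau)$ for all $\tau$ and $u$, with $\epsilon$ sufficiently small. Then $J(u)\ge J^*-c\epsilon$ for every admissible $u$. The feedback $u=-B^\top PZ$ gives $\|Z\|\le c$ and $J(u)\le J^*+c\epsilon$. The constants depend only on the matrices, $\rho$ and a bound on $\mathbb E|Z_0|^2$.*

(iii) *If $\delta=0$ and a feedback with $A^\rho+BU$ Hurwitz is optimal from every initial state, then $(C,A^\rho)$ is detectable.*

*Proof.* Choose $L$ with $A^\rho+LC$ Hurwitz. Adding and subtracting $LCZ$ in (2) gives
$$\|Z\|_\tau\le c\big(1+\|CZ+M'\delta\|_\tau+\|u\|_\tau+\|\delta\|_\tau\big).$$
For small $\epsilon$ it follows that $\|Z\|\le c(1+J(u)^{1/2})$. If $J(u)<\infty$, there are therefore times $\tau_j\to\infty$ with $e^{-\rho\tau_j}\mathbb E|Z_{\tau_j}|^2\to0$. Itô's lemma for $e^{-\rho t}Z^\top PZ$ then yields
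$$\tfrac12\big(\|CZ\|^2+\|u\|^2\big)=J^*+\tfrac12\|u+B^\top PZ\|^2+\mathbb E\int_0^\infty e^{-\rho t}Z^\top PM\delta\,dt.\tag{4}$$
This proves (i), with $U$ identified by letting $t\downarrow0$.

For the lower bound in (ii) we may assume $J(u)\le J^*$. Then $\|Z\|+\|u\|\le c$ and $\|\delta\|\le c\epsilon$, and (4) applies. Under the feedback we have $\|Z\|_\tau\le c(1+\|\delta\|_\tau)$, so the same estimates hold and (4) gives the upper bound.

For (iii), take the quotient by the unobservable subspace $\mathcal N$. The quotient system is observable and stabilizable and has the same cost. Identity (4) for this system forces $U\mathcal N=0$. Hence $A^\rho$ agrees on $\mathcal N$ with a Hurwitz matrix. ∎

## 4. Major Minor LQG Mean-Field Game Systems with Memory

### 4.1 Dynamics and Cost Functionals

We use the infinite-horizon model of [3, 7] without offsets or cross terms, with the control weights scaled to the identity. States lie in $\mathbb R^n$ and controls in $\mathbb R^m$. For the major agent and a minor agent $i$ of type $k\in\{1,\dots,K\}$,
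$$\begin{aligned}dx^0&=(A_0x^0+F_0x^{(N)}+B_0u^0)\,dt+\sigma_0\,dw^0,\\ dx^i&=(A_kx^i+F_kx^{(N)}+G_kx^0+B_ku^i)\,dt+\sigma_k\,dw^i.\end{aligned}$$
Here $x^{(N)}$ is the average of the $N$ minor states, and the Wiener processes are independent. With $Q_0,Q_k\ge0$, the costs are
$$\begin{aligned}J_0&=\tfrac12\big(\|Q_0^{1/2}(x^0-H_0x^{(N)})\|^2+\|u^0\|^2\big),\\ J_i&=\tfrac12\big(\|Q_k^{1/2}(x^i-H_kx^0-\widehat H_kx^{(N)})\|^2+\|u^i\|^2\big).\end{aligned}$$
The type fractions $\pi_k^N=N_k/N$ tend to $\pi_k>0$. We write $F^\pi=[\pi_1F,\dots,\pi_KF]$ and $r=n+nK$.

**Assumption 1.** The matrix $\sigma_0$ is invertible and $B_0$ has full column rank. For $k\ge1$, $(A_k^\rho,B_k)$ is stabilizable and $(Q_k^{1/2},A_k^\rho)$ is detectable.

Let $\Pi_k\ge0$ solve (1) for $(A_k^\rho,B_k,Q_k^{1/2})$.

### 4.2 Control Laws with Memory

A *profile with memory* $\zeta\in\mathbb R^\ell$ has the public state $z=(x^0,\bar x,\zeta)\in\mathbb R^{d}$, $d=r+\ell$, and is given by constant matrices:
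$$u^0=U_0z,\qquad u^i=\widetilde U_kx^i+U_kz,\qquad \dot\zeta=Wz.\tag{5}$$
The mean field $\bar x=(\bar x^1,\dots,\bar x^K)$ solves the averaged minor dynamics,
$$\dot{\bar x}^k=(A_k+B_k\widetilde U_k)\bar x^k+F_k^\pi\bar x+G_kx^0+B_kU_kz.\tag{6}$$
Each agent can compute $z$ from $z_0$ and the path of $x^0$, so these laws need no observations beyond those in [3, 7].

In the infinite population, $x^{(N)}$ is replaced by $\sum_k\pi_k\bar x^k$. For an arbitrary major control we can then write
$$dz=\big((\mathcal A+\tfrac\rho2I)z+\mathcal Bu^0\big)dt+\Gamma\sigma_0\,dw^0,\qquad\Gamma=\begin{bmatrix}I_n\\0\end{bmatrix},\quad\mathcal B=\Gamma B_0.\tag{7}$$

**Definition 1 (Equilibrium).** A profile is an *equilibrium* if $\mathcal F=\mathcal A+\mathcal BU_0$ is Hurwitz and the following hold from every initial state.

(a) The law $u^0=U_0z$ minimizes $J_0$ subject to (7).

(b) The law for $u^i$ minimizes $J_i$ when $z$ follows (7) with $u^0=U_0z$.

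Both minima are over all admissible controls, linear or not. An equilibrium is *classical* if $\ell=0$.

The *outcome* of an equilibrium is $\Psi(t)=[I_r\ 0]e^{\mathcal Ft}\Gamma$, the discounted impulse response of $(x^0,\bar x)$ to the major agent's noise. Its *order* is the dimension of a minimal realization of $\Psi$. Thus an order above $r$ is visible in the physical states.

### 4.3 Solutions to MM LQG MFG Problems with Memory

For $\xi=(x^0,\bar x,p)\in\mathbb R^{n+2nK}$, define the system $\dot\xi=\mathbb A\xi+\mathbb Bu$ by
$$\begin{aligned}\dot x^0&=A_0^\rho x^0+F_0^\pi\bar x+B_0u,\\ \dot{\bar x}^k&=A_k^\rho\bar x^k+F_k^\pi\bar x+G_kx^0-B_kB_k^\top p^k,\\ \dot p^k&=-(A_k^\rho)^\top p^k-Q_k(\bar x^k-H_kx^0-\widehat H_k^\pi\bar x).\end{aligned}\tag{8}$$
These are the noise-free dynamics and the minor agents' averaged first-order conditions, in variables multiplied by $e^{-\rho t/2}$. A solution $(\xi,u)\in L^2(0,\infty)$ is called a *consistent path*. No optimality is required of $u$. Put
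$$C=Q_0^{1/2}[I,\,-H_0^\pi,\,0],\qquad\Theta=[I_r\ 0],\qquad E=\begin{bmatrix}0\\I_{nK}\end{bmatrix},\qquad \mathcal G(s)=C(sI-\mathbb A)^{-1}E.$$

**Assumption 2.** The pair $(\mathbb A,\mathbb B)$ is controllable and $(C,\mathbb A)$ is observable.

**Remark 1.** Assumption 2 fails only on a proper algebraic subset of the data. To see this, one example suffices. Take $F_0=F_k=G_k=\widehat H_k=0$ and $H_k=-H_0=I$. Let each agent's discounted system be a chain of $n$ integrators with unit weight on the first state. Give it one active input, of gain $1$ for the major agent and $k$ for type $k$. The transfer function of $(\mathbb A,\mathbb B,C)$ then has the entry
$$s^{-n}\Big(1+\sum_k\frac{\pi_kk^2}{k^2+(-1)^ns^{2n}}\Big),$$
which has degree $n+2nK$.

Assumptions 1–2 are in force from now on.

**Definition 2.** A *datum* on $\mathbb R^d$ is a tuple $(\mathcal A,\mathcal B,T,P,D)$, with $D\in\mathbb R^{nK\times m}$, such that

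- (E1) $T\mathcal B=\mathbb B+ED$, and $\Theta T$ is onto;
- (E2) $T\mathcal A=\mathbb AT+ED\mathcal B^\top P$;
- (E3) $P\ge0$ and $\mathcal A^\top P+P\mathcal A=P\mathcal B\mathcal B^\top P-T^\top C^\top CT$;
- (E4) $(CT,\mathcal A)$ is detectable.

A *noise gain* for the datum is a matrix $\Gamma$ with $\Gamma B_0=\mathcal B$ and $\Theta T\Gamma=[I_n\ 0]^\top$.

We call $D$ the *sensitivity*. It measures the immediate response of the population's costate to a deviation by the major agent.

**Theorem 3 (Algebraic Form of an Equilibrium).** *Up to linear changes of coordinates, equilibria are exactly the data equipped with a noise gain, and every datum has a noise gain. With $(x^0,\bar x,p)=Tz$, the control laws are*
$$u^0=-\mathcal B^\top Pz,\qquad u^i=-B_k^\top\big[\Pi_k(x^i-\bar x^k)+p^k\big].\tag{9}$$

*Proof.* **(i) Major agent.** For a profile, any $T$ with $\Theta T=[I_r\ 0]$ gives the same product $CT$. By Theorems 1 and 2, stability of $\mathcal F$ together with (a) is equivalent to (E3), (E4) and $U_0=-\mathcal B^\top P$. Assume these hold.

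**(ii) Minor agent.** The system for $(x^i,z)$ is block triangular, stabilizable and detectable. We read off the first block row of its Riccati equation. By Theorem 2, (b) holds if and only if $\widetilde U_k=-B_k^\top\Pi_k$ and $U_k=-B_k^\top S_k$, where
$$(A_k^\rho-B_kB_k^\top\Pi_k)^\top S_k+S_k\mathcal F+\Pi_k[G_k,F_k^\pi,0]-Q_k[H_k,\widehat H_k^\pi,0]=0.\tag{10}$$
This equation has a unique solution, since both coefficient matrices are Hurwitz.

**(iii) Consistency.** Suppose the minor laws have this form for some matrices $S_k$. Define $T$ by $Tz=(x^0,\bar x,p)$ with $p^k=\Pi_k\bar x^k+S_kz$. Along $\dot z=\mathcal Fz$, the first two lines of (8) hold with $u=U_0z$. By the Riccati equation for $\Pi_k$, the defect in the third line is the left side of (10) applied to $z$. So (10) holds for all $k$ if and only if
$$T\mathcal F=\mathbb AT+\mathbb BU_0.\tag{11}$$
With $D=E^\top T\mathcal B$, condition (E1) holds and (11) is equivalent to (E2).

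**(iv) From a datum to a profile.** Choose $\Gamma^0$ with $\Theta T\Gamma^0=[I_n\ 0]^\top$ and a left inverse $B_0^+$ of $B_0$. Then
$$\Gamma=\Gamma^0+(\mathcal B-\Gamma^0B_0)B_0^+\tag{12}$$
is a noise gain. Given any noise gain $\Gamma$, put $(x^0,\bar x)=\Theta Tz$. The components of $\bar x$ are independent functionals that vanish on $\operatorname{ran}\Gamma$. Complete them by functionals $\zeta$ to a basis of the annihilator of $\operatorname{ran}\Gamma$.

In the coordinates $(x^0,\bar x,\zeta)$, the matrices $\Gamma$ and $\mathcal B$ are as in (7). The first $r$ rows of (E2) say that $\mathcal A$ agrees with the major dynamics and with (6) under the laws (9). The remaining rows of $\mathcal A+\frac\rho2I$ define $W$. Steps (i)–(iii) show that this profile is an equilibrium. ∎

The conditions do not involve $\sigma_0$, so increasing the noise removes no equilibrium.

For $\ell=0$, write $T=\begin{bmatrix}I\\Y\end{bmatrix}$. Then $\mathcal A=\Theta\mathbb AT$, $\mathcal B=\Theta\mathbb B$ and $D=Y\mathcal B$, and (E2)–(E3) become
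$$Y(\mathcal A-\mathcal B\mathcal B^\top P)=E^\top\mathbb AT,\qquad\mathcal A^\top P+P\mathcal A=P\mathcal B\mathcal B^\top P-T^\top C^\top CT.\tag{13}$$
These are the stationary consistency equations of [3, 7], without the blocks that enter no control law.

**Lemma 1 (Reduction and Order).**

(i) *The subspace $\ker P$ is $\mathcal A$-invariant and lies in $\ker T$. The quotient by it, called the reduction, is an equilibrium with the same controls and with $P>0$.*

(ii) *The outcome determines $D$. If $P>0$ and $(\mathcal A,\Gamma)$ is controllable, the order is $d$ and the outcome determines the spectrum of $\mathcal A$.*

*Proof.* (i) If $Pz=0$, then (E3) gives $CTz=0$ and then $P\mathcal Az=0$. By (E2), $T\ker P$ is an $\mathbb A$-invariant subspace of $\ker C$, hence zero. Conditions (E1)–(E4) and the noise gain pass to the quotient.

(ii) By (11), $(\xi,u)=(Te^{\mathcal Ft}z,U_0e^{\mathcal Ft}z)$ solves (8). Since $B_0$ is injective, the function $\Theta\xi$ determines $u$. It also determines $C\xi$, and so, by observability, $\xi(0)$. Taking for $z$ the columns of $\mathcal B=\Gamma B_0$ shows that $\Psi$ determines $\mathbb B+ED$.

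If $\Theta\xi\equiv0$, then $z^\top Pz=\int_0^\infty(|C\xi|^2+|u|^2)dt=0$. So $P>0$ makes $(\Theta T,\mathcal F)$ observable. Controllability of $(\mathcal A,\Gamma)$ and of $(\mathcal F,\Gamma)$ are equivalent. The realization is therefore minimal, and $\Psi$ determines it up to similarity. It in turn determines $\mathcal B$, $U_0$ and $\mathcal A=\mathcal F-\mathcal BU_0$. ∎

The dimension $d$ in Definition 2 is arbitrary. The next theorem reduces the nonlinear equations to one equation of fixed size. Define
$$\mathcal R(D,X)=\mathbb AX+X\mathbb A^\top+XC^\top CX-\mathbb B\mathbb B^\top+EDD^\top E^\top .$$

**Theorem 4 (Classification).** *Choose*

(a) *matrices $D$ and $X\ge0$ with $\mathcal R(D,X)=0$, $\Theta X\Theta^\top>0$ and $\operatorname{ran}(\mathbb B+ED)\subset\operatorname{ran}X$;*

(b) *an integer $q\ge0$, a skew-symmetric $\Omega\in\mathbb R^{q\times q}$, and $L\in\mathbb R^{q\times m}$ with $\operatorname{ran}(EDL^\top)\subset\operatorname{ran}X$.*

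*Factor $X=T_1T_1^\top$ with $T_1$ injective. Then the equations*
$$T_1\mathcal B_1=\mathbb B+ED,\qquad T_1\mathcal A_{11}=\mathbb AT_1+ED\mathcal B_1^\top,\qquad T_1\mathcal A_{12}=EDL^\top\tag{14}$$
*have unique solutions, and*
$$T=[T_1\ 0],\quad P=I,\quad\mathcal B=\begin{bmatrix}\mathcal B_1\\L\end{bmatrix},\quad\mathcal A=\begin{bmatrix}\mathcal A_{11}&\mathcal A_{12}\\L\mathcal B_1^\top-\mathcal A_{12}^\top&\Omega+\frac12LL^\top\end{bmatrix}\tag{15}$$
*satisfy (E1)–(E3). They form a datum exactly when (E4) holds.*

*Conversely, the reduction of every equilibrium has this form in suitable coordinates. Its memory has dimension $\operatorname{rank}X+q-r$, so it is classical if and only if $\operatorname{rank}X=r$ and $q=0$.*

*Proof.* Let $T_1\mathcal B_1=\mathbb B+ED$, and put $\Xi=\mathbb AT_1+ED\mathcal B_1^\top$. Expanding the products gives
$$\Xi T_1^\top+T_1\Xi^\top-T_1\big(\mathcal B_1\mathcal B_1^\top-T_1^\top C^\top CT_1\big)T_1^\top=\mathcal R(D,T_1T_1^\top).\tag{16}$$

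Assume (a) and (b). The range conditions provide $\mathcal B_1$ and $\mathcal A_{12}$. If $T_1^\top y=0$, then (16) gives $T_1\Xi^\top y=0$, so $\Xi^\top y=0$. Hence $\operatorname{ran}\Xi\subset\operatorname{ran}T_1$, which provides $\mathcal A_{11}$.

Equations (14) and $\Theta X\Theta^\top>0$ are (E1) and (E2). Substituting $\Xi=T_1\mathcal A_{11}$ in (16) and cancelling $T_1$ gives the upper left block of (E3). The other blocks hold by the form of (15).

Conversely, take a datum with $P>0$. Choose coordinates in which $P=I$, and rotate them so that $T=[T_1\ 0]$ with $T_1$ injective. Put $X=T_1T_1^\top$, and let $L$ be the lower block of $\mathcal B$. Then (E1) and (E2) give (14), the range conditions and $\Theta X\Theta^\top>0$. The upper left block of (E3) and identity (16) give $\mathcal R(D,X)=0$. The remaining blocks of (E3) force the second block row of $\mathcal A$ in (15). ∎

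The pair $(\Omega,L)$ represents the lossless system $I-L^\top(sI-\Omega+\frac12LL^\top)^{-1}L$. When $X>0$, the rank and range conditions hold automatically.

### 4.4 Existence and Convexity

Let $P_*>0$ solve (1) for $(\mathbb A,\mathbb B,C)$, and put
$$\mathcal D^\circ=\{D:\mathcal R(D,X)<0\text{ for some }X>0\}.$$
The map $\mathcal R$ is jointly convex in the semidefinite order, so $\mathcal D^\circ$ is open and convex. It contains $0$. Indeed, solve (1) with $C^\top C+I$ in place of $C^\top C$, and let $X_0$ be the inverse of the solution. Then $\mathcal R(0,X_0)=-X_0^2$.

For $D\in\mathcal D^\circ$, Theorem 1(ii) gives a maximal solution $X_+(D)>0$. The derivative of $\mathcal R$ in $X$ at this solution is an invertible Lyapunov operator. By the implicit function theorem and the uniqueness in Theorem 1(ii), $P_D=X_+(D)^{-1}$ is analytic on $\mathcal D^\circ$. At $D=0$ it solves (1), and so equals $P_*$.

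In coordinates $z=(\xi,\eta)$, the tuple (15) for $X_+(D)$ has $T=[I\ 0]$, $P=\operatorname{diag}(P_D,I)$ and
$$\mathcal B_D=\begin{bmatrix}\mathbb B+ED\\L\end{bmatrix},\qquad\mathcal A_D=\begin{bmatrix}\mathbb A+ED(\mathbb B+ED)^\top P_D&EDL^\top\\L\mathbb B^\top P_D&\Omega+\frac12LL^\top\end{bmatrix}.\tag{17}$$

**Theorem 5 (Equilibria of Every Large Order).** *Under Assumptions 1–2 the following hold.*

(i) *For every $d\ge n+2nK$ there is a continuum of equilibria of order $d$ with distinct outcomes.*

(ii) *For every consistent path $(\xi,u)$ and every $\epsilon>0$, there are an equilibrium and an initial state with $Tz_0=\xi(0)$ such that $e^{-\rho t/2}\mathbb E(Tz_t,u^0_t)$ is within $\epsilon$ of $(\xi,u)$ in $L^2(0,\infty)$.*

*Proof.* **Step 1: choice of the lossless system.** Let $(L^\top,\Omega)$ be observable; such pairs exist for every $q$. Put $M=\Omega+\frac12LL^\top$. If $M\eta=\lambda\eta$ with $\eta\neq0$, then $L^\top\eta\ne0$ and $2\operatorname{Re}\lambda\,|\eta|^2=|L^\top\eta|^2$. So $\operatorname{Re}\lambda>0$.

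An arbitrarily small perturbation makes the eigenvalues $\lambda_j$ of $M$ simple, because the discriminant is a nonzero polynomial in $(\Omega,L)$. By observability, $\mathcal G\not\equiv0$. A scaling $(\Omega,L)\mapsto(t^2\Omega,tL)$ with $t$ near $1$ therefore ensures that $\lambda_j\notin\operatorname{spec}\mathbb A$ and $\mathcal G(\lambda_j)\ne0$.

Let $\eta_j$ be the eigenvectors. Avoiding finitely many proper subspaces, choose a real $D_1\ne0$ with
$$\mathcal G(\lambda_j)D_1L^\top\eta_j\ne0\quad\text{for all }j.\tag{18}$$

**Step 2: detectability.** We claim that $(CT,\mathcal A_{sD_1})$ is observable for small $s\ne0$. Otherwise there are nonzero $s_\nu\to0$ and unit eigenvectors $z^\nu=(\xi^\nu,\eta^\nu)$, with eigenvalues $\lambda^\nu$, such that $C\xi^\nu=0$. Pass to a convergent subsequence with limit $(\xi^\infty,\eta^\infty,\lambda)$.

Then $\mathbb A\xi^\infty=\lambda\xi^\infty$ and $C\xi^\infty=0$, so $\xi^\infty=0$. Hence $\lambda=\lambda_j$ for some $j$, and $\eta^\infty$ is a nonzero multiple of $\eta_j$. By (E2),
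$$0=s_\nu^{-1}C\xi^\nu=\mathcal G(\lambda^\nu)D_1\mathcal B^\top Pz^\nu\longrightarrow\mathcal G(\lambda_j)D_1L^\top\eta^\infty,$$
which contradicts (18). Thus (17) is a datum for $D=sD_1$.

**Step 3: order.** At $D=0$ the closed-loop matrix is
$$\mathcal F_0=\begin{bmatrix}\mathbb A-\mathbb B\mathbb B^\top P_*&-\mathbb BL^\top\\0&-M^\top\end{bmatrix},$$
which is Hurwitz. A left eigenvector of $\mathcal A_0$ that annihilates $\mathcal B_0$ is also a left eigenvector of $\mathcal F_0$, so its eigenvalue has negative real part. Its second block then vanishes, since $-M$ is Hurwitz. Its first block vanishes by controllability of $(\mathbb A,\mathbb B)$.

So $(\mathcal A_D,\mathcal B_D)$ is controllable for $D$ near $0$. By Lemma 1, the equilibria of Step 2 have order $n+2nK+q$ for small $s$, and different values of $s$ give different outcomes. This proves (i).

**Step 4: mean paths.** Put $\psi=-u-\mathbb B^\top P_*\xi\in L^2$. Then
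$$\dot\xi=(\mathbb A-\mathbb B\mathbb B^\top P_*)\xi-\mathbb B\psi,$$
so for fixed $\xi(0)$ the path depends continuously on $\psi$.

Approximate $\psi$ by $e^{-t}$ times a vector polynomial. Take a minimal realization of this function whose observability Gramian is $I$. It has the form $L^\top e^{(\Omega-\frac12LL^\top)t}\eta_0$, with $\Omega$ skew and $(L^\top,\Omega)$ observable. Perturb the pair as in Step 1, and put $z_0=(\xi(0),\eta_0)$.

At $D=0$, the path $(Te^{\mathcal Ft}z_0,-\mathcal B^\top Pe^{\mathcal Ft}z_0)$ approximates $(\xi,u)$. Since $\mathcal F_0$ is Hurwitz, this path is continuous in $L^2$ as a function of $D$ near $0$. Taking $D=sD_1$ with small $s\ne0$ proves (ii). ∎

**Remark 2.** The choice $q=0$, $D=0$ is itself a datum, and is computed from standard Riccati equations alone. If $p_0$ minimizes $\xi_0^\top P_*\xi_0$, its mean path is the consistent path of least cost to the major agent, that is, the noise-free Stackelberg path. This special case is a counterpart of Hahn's result [14].

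Let $\mathcal K=\{(D,X):X\ge0,\ \mathcal R(D,X)\le0\}$, and let $\mathcal D$ be its projection onto $D$. The function
$$\phi(\xi,X)=\sup_y\,(2y^\top\xi-y^\top Xy)$$
is jointly convex and nonincreasing in $X$. It equals $\xi^\top X^{-1}\xi$ when $X>0$.

**Theorem 6 (Convex Structure).** *Under Assumptions 1–2 the following hold.*

(i) *The set $\mathcal D$ is a compact, convex, symmetric neighbourhood of $0$. It is the closure of the set of sensitivities of all equilibria.*

(ii) *Fix $(x^0_0,\bar x_0)$, and let $\varsigma_1,\dots,\varsigma_n$ be the columns of $\sigma_0$. The infimum of $J_0$ over all equilibria and initial memories equals the infimum of*
$$\tfrac12\phi\big((x^0_0,\bar x_0,p_0),X\big)+\tfrac1{2\rho}\sum_j\phi\big((\varsigma_j,0,\Lambda\varsigma_j),X\big)\tag{19}$$
*over all $(p_0,\Lambda,X)$ with $(\Lambda B_0,X)\in\mathcal K$. Memory of dimension $nK$ suffices to approach it.*

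By Schur complements, (19) is a semidefinite program.

*Proof.* (i) The set $\mathcal K$ is closed, convex and even in $D$. On $\mathcal K$ we have $\mathcal R(0,X)\le0$, so $0\le X\le X_+(0)$. The inequality $\mathcal R(D,X)\le0$ then bounds $D$. Every sensitivity lies in $\mathcal D$ by Theorem 4.

Convex combinations with $(0,X_0)$ show that $\mathcal D^\circ$ is dense in $\mathcal D$. For $q=0$, the pair $(C,\mathcal A_D)$ is observable at $D=0$. By analyticity it is observable on a dense open subset $\mathcal D'$ of $\mathcal D^\circ$, and each point of $\mathcal D'$ is a sensitivity.

(ii) In the form (15) we have $X=TT^\top$, so $\phi(Tz,X)\le|z|^2$. Put $\Lambda=E^\top T\Gamma$ and $p_0=E^\top Tz_0$. Then $\Lambda B_0=D$, and (3) shows that $J_0$ is at least (19).

Conversely, take a feasible point of finite value and mix it with a small multiple of $(0,0,X_0)$. This raises (19) by an arbitrarily small amount and puts $\Lambda B_0$ in $\mathcal D^\circ$. Replacing $X$ by $X_+(\Lambda B_0)$ does not raise the value. Since $\Lambda\mapsto\Lambda B_0$ is onto, a further small change puts $\Lambda B_0$ in $\mathcal D'$. Now use (17) with $q=0$ and the noise gain $\Gamma x=(x,0,\Lambda x)$. By (3), its cost is exactly (19). ∎

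### 4.5 Finite Populations

In the finite population the agents compute $(\bar x,\zeta)$ from the observed $x^0$ by (5)–(6).

**Assumption 3.** The state $z_0$ is deterministic. The minor initial states are independent of each other and of the noises. They have uniformly bounded second moments, and mean $\bar x_0^k$ for type $k$. The block matrix with entries
$$\mathbf 1_{k=l}(A_k^\rho-B_kB_k^\top\Pi_k)+\pi_lF_k$$
is Hurwitz.

The last condition holds whenever the $F_k$ are zero or sufficiently small.

**Theorem 7 ($\epsilon$-Nash Equilibrium).** *Let Assumptions 1–3 hold, and put $\epsilon_N=N^{-1/2}+|\pi^N-\pi|$. For each equilibrium there is a constant $c$ such that, for large $N$, the laws (9) form a $c\epsilon_N$-Nash equilibrium. Deviations may use the states of all agents.*

*Proof.* Let one agent deviate. If it is a minor agent $i$, let $v$ be its control minus the law (9), and put $Z=(x^i,z)$. If it is the major agent, put $v=0$ and $Z=z$.

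Let $e^k$ be the average state of type $k$ minus $\bar x^k$, and put
$$\delta=x^{(N)}-\sum_k\pi_k\bar x^k=\sum_k\pi_k^Ne^k+\sum_k(\pi_k^N-\pi_k)\bar x^k.$$
Let $\mathcal I_k$ be the set of agents of type $k$. Subtracting (6) from their averaged dynamics gives
$$de^k=\Big[(A_k-B_kB_k^\top\Pi_k)e^k+F_k\delta+\frac{\mathbf 1_{i\in\mathcal I_k}}{N_k}B_kv\Big]dt+\frac{\sigma_k}{N_k}\sum_{j\in\mathcal I_k}dw^j.$$
By Assumption 3, $\|e\|_\tau\le c\epsilon_N(1+\|e\|_\tau+\|z\|_\tau+\|v\|_\tau)$. For large $N$ it follows that
$$\|\delta\|_\tau\le c\epsilon_N(1+\|Z\|_\tau+\|u\|_\tau),$$
where $u$ is the deviator's control. The deviator's problem has the form (2), and $\delta=0$ gives its infinite-population problem. Theorem 2(ii) completes the proof. ∎

## 5. Tame Equilibria

### 5.1 The Gain Threshold

For $q\ge1$, the equilibria built in Theorem 5 have an unstable matrix $\mathcal A$. The population's reaction explodes unless the major agent keeps it in check. It is natural to ask whether excluding such behaviour restores the classical solution.

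Call an equilibrium *tame* if $\mathcal A$ is Hurwitz. By (E4), this means exactly that $u^0\equiv0$ has finite cost from every initial state.

**Assumption 4.** The matrix $\mathbb A$ has $r$ eigenvalues with negative real part and $nK$ with positive real part.

This is the usual saddle-point count. It holds, for example, if $A_0^\rho$ is Hurwitz and $F_0,F_k,\widehat H_k$ are small. Define the *gain* of an equilibrium by
$$\gamma(D)=\sup_{\omega\in\mathbb R}\|\mathcal G(\mathrm i\omega)D\|_{\rm op}.$$
Call a classical equilibrium *nondegenerate* if it has order $r$ and the Jacobian of (13) in $(Y,P)$, with $P$ symmetric, is invertible.

**Theorem 8 (Gain Threshold).** *Let Assumptions 1, 2 and 4 hold.*

(i) *The reduction of every tame equilibrium with $\gamma(D)\le1$ is classical.*

(ii) *Let a tame, nondegenerate classical equilibrium have $\gamma(D)>1$. Then for every $j\ge1$ there is a family of tame equilibria of order $r+2j$, indexed by small $\epsilon>0$, with distinct outcomes. As $\epsilon\to0$, their sensitivities converge to the classical one, and their outcomes do so locally uniformly in time.*

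*Proof of (i).* We may assume $P>0$. Suppose $d>r$. The unstable subspace of $\mathbb A$ has codimension $r$, so it contains $Tz_0$ for some $z_0\ne0$. Define
$$(\xi,v)(t)=\begin{cases}(Te^{\mathcal At}z_0,\ \mathcal B^\top Pe^{\mathcal At}z_0),&t\ge0,\\(e^{\mathbb At}Tz_0,\ 0),&t<0.\end{cases}$$
Both functions lie in $L^2(\mathbb R)$, and $\xi$ is continuous. By (E2), $\dot\xi=\mathbb A\xi+EDv$ on $\mathbb R$. Plancherel's theorem gives $\int_{\mathbb R}|C\xi|^2\le\gamma(D)^2\int_{\mathbb R}|v|^2$. Integrating (E3) along $e^{\mathcal At}z_0$, we obtain
$$0<z_0^\top Pz_0=\int_0^\infty\big(|C\xi|^2-|v|^2\big)dt\le(\gamma(D)^2-1)\int_0^\infty|v|^2dt\le0,$$
a contradiction.

*Proof of (ii).* We attach lightly damped oscillators at frequencies where the gain exceeds one. Denote the classical datum by $(\mathcal A_1,\mathcal B_1,T_1,P_1,D)$, and put $V_1=\mathcal B_1^\top P_1$.

**Step 1: frequencies.** The rational matrix
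$$\Delta(s)=I-\mathcal B_1^\top(sI+\mathcal A_1^\top)^{-1}\big(V_1^\top-T_1^\top C^\top\mathcal G(s)D\big)$$
tends to $I$ at infinity, so it is invertible off a finite set. Choose distinct $\omega_1,\dots,\omega_j>0$ and vectors $v_a\in\mathbb C^m$ with
$$|\mathcal G(\mathrm i\omega_a)Dv_a|>|v_a|,\qquad\det\Delta(\mathrm i\omega_a)\ne0.$$
Put $\omega_{-a}=-\omega_a$ and $v_{-a}=\bar v_a$. Let $\Omega$ be a real skew $2j\times2j$ matrix with eigenvalues $\mathrm i\omega_a$ and orthonormal eigenvectors $\eta_a$, where $\eta_{-a}=\bar\eta_a$. Define a real matrix $V_2$ by $V_2\eta_a=v_a$. Set $\mathcal A_2=\Omega-\epsilon I$ and $\lambda_a=\mathrm i\omega_a-\epsilon$.

**Step 2: the new blocks.** Now treat $\theta=(Y,P_1,V_1,\mathcal B_1,D)$ as an unknown near its classical value, with $T_1=\begin{bmatrix}I\\Y\end{bmatrix}$ and $\mathcal A_1=\Theta\mathbb AT_1$. We seek a datum with
$$\mathcal A=\operatorname{diag}(\mathcal A_1,\mathcal A_2),\quad T=[T_1\ T_2],\quad\mathcal B=\begin{bmatrix}\mathcal B_1\\\mathcal B_2\end{bmatrix},\quad P=\begin{bmatrix}P_1&P_{12}\\P_{12}^\top&P_2\end{bmatrix},\quad\mathcal B^\top P=[V_1\ V_2].$$
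The second block columns of (E2) and (E3) are solved by the real matrices defined by
$$\begin{aligned}T_2\eta_a&=(\lambda_aI-\mathbb A)^{-1}EDv_a,\\ P_{12}\eta_a&=(\lambda_aI+\mathcal A_1^\top)^{-1}\big(V_1^\top-T_1^\top C^\top\mathcal G(\lambda_a)D\big)v_a,\\ \eta_a^*P_2\eta_b&=\frac{v_a^*v_b-(\mathcal G(\lambda_a)Dv_a)^*\mathcal G(\lambda_b)Dv_b}{\bar\lambda_a+\lambda_b}.\end{aligned}$$
The last denominator equals $-2\epsilon$ for $a=b$ and stays away from zero otherwise. Hence $T_2$, $P_{12}$ and $\widetilde P_2=\epsilon P_2$ extend smoothly in $(\theta,\epsilon)$ across $\epsilon=0$. At $\epsilon=0$, the matrix $\widetilde P_2$ is diagonal in the basis $(\eta_a)$, with the positive entries $\frac12(|\mathcal G(\mathrm i\omega_a)Dv_a|^2-|v_a|^2)$.

The second block of $\mathcal B^\top P=[V_1\ V_2]$ is then solved by
$$\mathcal B_2^\top=\epsilon\,(V_2-\mathcal B_1^\top P_{12})\widetilde P_2^{-1}.\tag{20}$$

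**Step 3: correction of the classical block.** The remaining equations are
$$\begin{aligned}Y\mathcal A_1&=E^\top\mathbb AT_1+DV_1,&\mathcal A_1^\top P_1+P_1\mathcal A_1&=V_1^\top V_1-T_1^\top C^\top CT_1,\\ V_1^\top&=P_1\mathcal B_1+P_{12}\mathcal B_2,&T_1\mathcal B_1+T_2\mathcal B_2&=\mathbb B+ED.\end{aligned}$$
At $\epsilon=0$ we have $\mathcal B_2=0$ for all $\theta$. The second line then has an invertible Jacobian in $(\mathcal B_1,D,V_1)$, and gives $\mathcal B_1=\Theta\mathbb B$, $D=Y\mathcal B_1$ and $V_1=\mathcal B_1^\top P_1$. Substitution turns the first line into (13).

By nondegeneracy, the Jacobian of the whole system in $\theta$ is invertible. The implicit function theorem gives a smooth solution $\theta(\epsilon)$.

The classical $P_1$ is positive definite by Lemma 1(i), and $P_2=\widetilde P_2/\epsilon$. So $P>0$ for small $\epsilon>0$. Also $\mathcal A$ is Hurwitz, which gives (E4). We have obtained a tame datum.

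**Step 4: order and convergence.** Use the noise gain (12) with $\Gamma^0=[I_n\ 0]^\top$. It tends to $\Gamma^0$, so the first block of $(\mathcal A,\Gamma)$ remains controllable. By (20), $\epsilon^{-1}\mathcal B_2^\top\eta_a$ tends to a positive multiple of $\Delta(\mathrm i\omega_a)v_a\ne0$. So the second block is controllable too. The blocks have disjoint spectra, and hence $(\mathcal A,\Gamma)$ is controllable.

By Lemma 1 the order is $r+2j$. The outcome determines $\epsilon$, because $-\epsilon$ is the largest real part in the spectrum of $\mathcal A$. Finally, $\mathcal F$ converges to a block upper triangular matrix whose first block is the classical closed-loop matrix. The outcomes therefore converge on bounded intervals. ∎

### 5.2 A Scalar Example

Take $n=m=K=1$, $h>0$ and
$$A_0^\rho=-1,\quad A_1^\rho=0,\quad B_0=B_1=Q_0=Q_1=H_1=1,\quad H_0=-h,\quad F_0=F_1=G_1=\widehat H_1=0.$$
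The minor agents follow the major agent, who wants to be on the opposite side of the origin from them. Here
$$\mathbb A=\begin{bmatrix}-1&0&0\\0&0&-1\\1&-1&0\end{bmatrix},\qquad C(sI-\mathbb A)^{-1}\mathbb B=\frac{1+h-s^2}{(s+1)(1-s^2)},\qquad\mathcal G(s)=\frac h{1-s^2}.$$
For $\sigma_0\ne0$, Assumptions 1, 2 and 4 hold, as does the stability condition in Assumption 3. The gain is $\gamma(D)=h|D|$.

**Proposition 1.** *For every $h>0$ this game has exactly one classical equilibrium, and it is tame and nondegenerate. For $h\le2$ it is the only tame equilibrium, up to reduction. For $h\ge3$ there is a continuum of tame equilibria of each even order $d\ge4$.*

*Proof.* Write $Y=(-\kappa,\alpha)$ and $P=\begin{bmatrix}a&b\\b&g\end{bmatrix}$. Equations (13) read
$$\begin{gathered}\kappa(1+a+\alpha)=1,\qquad\kappa b=\alpha^2-1,\qquad(1+a)^2=2+2\kappa b,\\ \kappa g=(1+a+\alpha)b-h,\qquad2\alpha g+b^2=h^2.\end{gathered}$$
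The matrix $\mathcal F$ has trace $-(1+a+\alpha)$ and determinant $\mu=\alpha(1+a+\alpha)-1$. Stability therefore forces $\alpha>0$. Since $a\ge0$, the second and third equations give $1+a=\sqrt2\,\alpha$.

Put $\beta=1+\sqrt2$. Then $\kappa=1/(\beta\alpha)$ and $\mu=\beta\alpha^2-1$, and the second and fourth equations determine $b$ and $g$. Using $\beta^2=2\beta+1$, the last equation becomes
$$\beta(1+\mu)=\Big(1+\frac1\mu\Big)^2+\Big(1+\frac{1+h}\mu\Big)^2.\tag{21}$$
For $\mu>0$ the left side increases to infinity and the right side decreases from infinity. So there is exactly one positive root, and it is simple.

At this root $\mathcal F$ is Hurwitz, and the Riccati equation, written as a Lyapunov equation, gives $P\ge0$. The matrix $\mathcal A=\begin{bmatrix}-1&0\\\kappa&-\alpha\end{bmatrix}$ is Hurwitz, and $(\mathcal A,\Gamma)$ is controllable. Each elimination above had a nonzero pivot and the root is simple, so the equilibrium is nondegenerate.

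Next, $y=(1,-2,2)^\top$ satisfies $y^\top\mathbb A=y^\top$. For any equilibrium, Theorem 4 gives
$$0=y^\top\mathcal R(D,X)y\ge4D^2-1.$$
Hence $\gamma(D)\le h/2$, and Theorem 8(i) applies when $h\le2$.

Finally, the classical gain satisfies $\gamma^2=h^2\kappa^2=h^2/(\beta(1+\mu))$. For $h\ge3$, evaluate (21) at $\mu=h^2/\beta-1>0$. This shows that $\gamma>1$ if and only if
$$\Big(\frac h\beta-\frac1h\Big)^2>\frac1{\beta^2}+\Big(\frac1\beta+\frac1h\Big)^2.$$
At $h=3$ the left side exceeds $0.82$ and the right side is below $0.74$. For larger $h$ the left side increases and the right side decreases. Theorem 8(ii) now applies. ∎

Thus a unique stabilizing solution of the consistency equations does not determine the dimension of the equilibrium dynamics, even among tame equilibria and at any nonzero noise level.
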